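\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{The Communication Cost of Testing a Mean Vector with Unknown, Severely Ill-Conditioned Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Each of several machines holds $m$ observations from $N_p(\mu,\Sigma)$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1,\kappa]$. We ask how many bits must be exchanged to test $\mu=0$ against $\mu^\top\Sigma^{-1}\mu\ge\Delta$, when any number of machines and any amount of interaction are allowed. Suppose that $\Delta$ exceeds an absolute constant and that $\log\kappa$ exceeds a fixed power of $p+\log\Delta$. We prove that the answer, up to absolute constant factors, is $1$ if $m\ge p$, $\log\log\kappa$ if $m=p-1$, and $(p-m)^2\log\kappa$ if $m\le p-2$. The lower bounds place no restriction on the form of the messages, and the last of them is attained in one round. Thus, in this range of $\kappa$, once the dimension exceeds the local sample size by a constant factor, a yes-or-no decision about the mean costs as many bits, in order, as a $p\times p$ matrix written to $\log\kappa$ digits. If $\Sigma$ is unrestricted and $m<p$, no finite budget gives worst-case power above the size. Condition numbers polynomial in $p$ are not covered.

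\medskip
\noindent{\bf Key words:} Hotelling's test, unknown covariance, communication complexity, interactive protocol, minimax lower bound.
\end{abstract}

\section{Introduction}

When a sample is stored on many machines, a statistical procedure is judged by the communication it needs as well as by its accuracy. A common remedy for heavy communication is to compute a short summary on each machine and combine the summaries. It is then important to know when short summaries exist.

We study this question for the one sample problem. There are $k$ machines, each with $m$ independent observations from $N_p(\mu,\Sigma)$, so the total sample size is $n=km$. After the hypothesized mean is subtracted, the problem is
\begin{equation}\label{problem}
H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu^\top\Sigma^{-1}\mu\ge\Delta,
\end{equation}
with $\Sigma$ unknown. \citet{DZ} compared two procedures. Hotelling's statistic for the pooled data requires a $p\times p$ matrix from every machine and detects $\Delta\gg\sqrt p/n$. The average of the local Hotelling statistics requires one scalar from every machine and detects $\Delta\gg\sqrt{kp}/n$. They read this as a tradeoff between communication and power. Their scalar procedure is defined only when $p<m$, and a comparison of two procedures leaves open whether matrices are ever necessary.

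For known covariance the tradeoff has been determined. \citet{ACT} constructed tests with few bits per machine, \citet{SVZ} proved the minimax rates, and \citet{CN} extended the tests to unequal sample sizes and budgets. In that setting one bit per machine gives a consistent test for every $m$, and nothing special happens at $m=p$. For estimation in one dimension, \citet{CW} showed that an unknown variance has a communication cost, which interaction can reduce. We know of no published lower bound that measures the cost of an unknown covariance matrix in (\ref{problem}).

In this paper we determine that cost when the covariance may be severely ill-conditioned. Let $B^*$ be the smallest total number of bits with which both error probabilities can be kept at most $1/3$ for all $I_p\preceq\Sigma\preceq\kappa I_p$. The minimum is over all numbers of machines and all randomized interactive protocols. We prove that there are absolute constants $\Delta_0$ and $C_0$ such that, for $\Delta\ge\Delta_0$ and $\log\kappa\ge(p+\log\Delta)^{C_0}$,
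\begin{equation}\label{main}
B^*\asymp
\begin{cases}
1, & m\ge p,\\
\log\log\kappa, & m=p-1,\\
(p-m)^2\log\kappa, & m\le p-2,
\end{cases}
\end{equation}
with absolute implied constants.

An entry of the data takes about $\log\kappa$ bits to write down. The last line therefore says that on the order of $(p-m)^2$ such numbers must be transmitted. For $m\le(1-\epsilon)p$ this is the size of a covariance matrix. In the stated range of $\kappa$, the cost cannot be avoided by iterating with vector-valued messages, by encoding them cleverly, or by collecting more data on more machines. So for $p>m$ a short protocol does more than lose a factor in efficiency: its worst-case power falls to its size.

Section 2 defines the protocols and gives tests that attain (\ref{main}). Section 3 reviews related lower bounds, states ours and outlines the argument. Section 4 discusses what remains open, and Section 5 contains the proofs.

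\section{Distributed Tests with Unknown Covariance}

\subsection{Protocols and their length}

A \emph{protocol} writes bits on a board that all machines can read. At each step, the bits already written and a shared random seed determine which machine speaks. That machine writes one bit, which may be any measurable function of its data, the board, the seed and its private randomness. A machine may speak many times. The decision is a function of the final board, called the \emph{transcript}, and of the seed. The \emph{length} of the protocol is the largest number of bits it can write. A hub that holds data counts as a machine. Divide and conquer procedures with finite messages are the special case of one round.

Write $\psi(\mu,\Sigma)$ for the rejection probability. We call a protocol \emph{valid} if, for all $I_p\preceq\Sigma\preceq\kappa I_p$, we have $\psi\le1/3$ under $H_0$ and $\psi\ge2/3$ under $H_1$. Then $B^*$ is the least length of a valid protocol. Throughout, $d=p-m$.

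\subsection{Tests based on local regression}

By discarding observations we may assume $m\le p$. A machine cannot estimate $\Sigma^{-1}$, but it can remove some of the coordinates exactly by regression. Put
\[
m_0=\min\{m,\max(d,1)\},\qquad p_1=m-m_0,\qquad p_0=p-p_1=d+m_0 .
\]
Split the $p\times m$ data matrix of machine $l$ into its first $p_1$ rows $X_l^{(1)}$ and its last $p_0$ rows $X_l^{(2)}$. Let the columns of the $m\times m_0$ matrix $O_l$ be an orthonormal basis of $\ker X_l^{(1)}$, chosen as a function of $X_l^{(1)}$. Define
\[
V_l=X_l^{(2)}O_l,\qquad c_l=O_l^\top\one ,
\]
where $\one$ is the vector of ones. This leaves a problem of dimension $p_0\le2\max(d,1)$. Below, $\epsilon$ is a small absolute constant.

\begin{algorithm}[ht]
\caption{A one-round test for $d\ge2$}
\begin{algorithmic}[1]
\State Use $k_0=\lceil100p_0/m_0\rceil$ machines and put $n_0=k_0m_0$.
\State Machine $l$ reports an overflow if an entry of $V_l$ exceeds $100p^2\sqrt\kappa$ in absolute value. Otherwise it sends $V_l$ and $c_l$, rounded to accuracy $10^{-5}\epsilon/p$.
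\State The hub forms the $p_0\times n_0$ matrix $V=(V_1,\dots,V_{k_0})$ and the stacked vector $c\in\mR^{n_0}$. It rejects if there is an overflow, if $|c|^2<\epsilon n_0$, or if the squared cosine of the angle between $c$ and the row space of $V$ exceeds $1/2$.
\end{algorithmic}
\end{algorithm}

For $d\le1$, $V_l$ is a vector in $\mR^{d+1}$, and we choose the sign of $O_l$ so that $c_l\ge0$. We use eight machines. We reject if some $c_l^2<\epsilon$, or if $V_1,\dots,V_8$ lie in an open half-space bounded by a hyperplane through the origin. For $d=0$ this needs only their signs. For $d=1$ it needs only comparisons of rounded polar angles.

\begin{theorem}\label{Th1}
There are absolute constants $\Delta_0\ge3$ and $C$ such that, for $\Delta\ge\Delta_0$ and $\kappa\ge16$, these tests give valid protocols on at most $C\lceil p/m\rceil$ machines. Their lengths are at most $C$ if $m\ge p$, at most $C\log\log\kappa$ if $m=p-1$, and at most $Cd^2\log(p\kappa)$ if $m\le p-2$.
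\end{theorem}

\section{Lower Bounds When the Dimension Exceeds the Local Sample Size}

\subsection{Review of related lower bounds}

Over a finite field, the two-party communication needed to determine the rank of a matrix is quadratic in the dimension, times the logarithm of the field size \citep{SW,SS}. Over the reals, \citet{VWW} proved a bound of the form dimension squared times precision for regression with worst-case inputs, where the solution has to be output. For the decision problem of linear feasibility, \citet{Gh} used the Radon transform to prove a bound of dimension times precision per machine, with a limit on the number of rounds unless the dimension is constant. \citet{DKS} proved a quadratic one-way bound for finding an approximate null vector. Following \citet{Raz}, \citet{SSV} proved a tradeoff between memory and sample size for Gaussian regression in one pass.

Three features of (\ref{problem}) prevent a direct use of these results. The output is one bit, so its entropy gives no bound. Interaction is unlimited, so iterative methods must be ruled out. Finally, there may be many machines with identically distributed data. If they are divided between two parties, one party can solve the problem alone.

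\subsection{The lower bound and its consequences}

We use the following condition, in which $C_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(C1)] $\Delta\ge3$ and $\log\kappa\ge(p+\log\Delta)^{C_0}$.
\end{itemize}

\begin{theorem}\label{Th2}
There is an absolute constant $c_0>0$ with the following property. Suppose that $d=p-m\ge1$ and that (C1) holds. Consider a protocol on any number of machines whose length is at most $c_0\log\log\kappa$ if $d=1$, and at most $c_0d^2\log\kappa$ if $d\ge2$. Then, with $\Sigma$ ranging over $I_p\preceq\Sigma\preceq\kappa I_p$,
\[
\inf_{H_1}\psi(\mu,\Sigma)\le\sup_{H_0}\psi(0,\Sigma)+(\log\kappa)^{-1/4}.
\]
\end{theorem}

Decreasing $\Delta$ enlarges $H_1$, so the conclusion also holds for every smaller separation, including local alternatives.

\begin{corollary}\label{Cor}
(1) If $\Delta\ge\Delta_0$ and (C1) holds, then $B^*$ has the order given in (\ref{main}).
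(2) Let $\Sigma$ range over all positive definite matrices. If $m<p$, every protocol of finite length satisfies $\inf_{H_1}\psi\le\sup_{H_0}\psi$, for every $\Delta>0$.
\end{corollary}

\begin{proof}
Part (1) combines Theorems \ref{Th1} and \ref{Th2}; for $m\ge p$, at least one bit is needed. For part (2), apply Theorem \ref{Th2} with separation $\max(\Delta,3)$ and let $\kappa\to\infty$.
\end{proof}

\subsection{Outline of the argument}

The hard distributions have three scales. A block of $r\asymp d$ coordinates equals $\Theta x+N$, where $x$ holds the other coordinates and $\Theta$ is a very large random matrix. The noise $N$ is of unit size and lies extremely close to an unknown hyperplane. The two hypotheses differ only in whether this hyperplane passes through the origin.

The term $\Theta x$ hides $N$. A protocol can get past it by learning a linear combination of the rows of $\Theta$, or by identifying a linear combination of the observations on one machine. Either costs on the order of $d\log\kappa$ bits. Lemmas \ref{Lfew}--\ref{Lframe} make this precise: the likelihood of each machine's messages splits into nonnegative pieces that are nearly analytic in most directions. The splitting is in the spirit of \citet{GLMWZ}. Its Fourier estimate is a version of the argument behind projection theorems \citep{Fal}. The rank-one resampling in Lemma \ref{Lframe} was suggested by the structure of spaces of low-rank matrices \citep{Fla}.

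Even so, a few well chosen combinations would solve the problem. It is enough to find the normal of the hyperplane, or a linear dependence among the noise vectors. We therefore cut the transcript into stages of order $d\log\kappa$ bits. We show by induction that each stage improves the accuracy of either search by at most a power of $\log\kappa$. After $r$ stages both searches are far from finished, and the hyperplane can be moved off the origin with almost no change in the law of the transcript.

\section{Discussion}

In the range (C1), and for $\Delta\ge\Delta_0$, the communication cost of Hotelling's problem is governed by the deficit $p-m$. Corollary \ref{Cor} also shows that the assumption $p<m$ of \citet{DZ} is necessary, up to one observation, for any test with finite messages that has uniform power over all covariance matrices.

The main limitation is (C1), which asks $\log\kappa$ to be at least a polynomial in $p$. The order of $B^*$ when $\kappa$ itself is polynomial in $p$ remains open. We have not optimized the constants, and Theorem \ref{Th1} treats only separations above a constant.

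\section{Appendix}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\subsection{Proof of Theorem \ref{Th1}}

Partition $\mu$ and $\Sigma$ into blocks of sizes $p_1$ and $p_0$. Put $\mu_*=\mu_2-\Sigma_{21}\Sigma_{11}^{-1}\mu_1$ and $\Sigma_*=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Then $I\preceq\Sigma_*\preceq\kappa I$ and $\mu^\top\Sigma^{-1}\mu=\Delta_1+\Delta_2$, where $\Delta_1=\mu_1^\top\Sigma_{11}^{-1}\mu_1$ and $\Delta_2=\mu_*^\top\Sigma_*^{-1}\mu_*$. Given the first blocks of the data, the columns of $V_l$ are independent with laws $N(c_{l,i}\mu_*,\Sigma_*)$. The distribution of Hotelling's statistic \citep{And} gives
\[
|c_l|^2\stackrel{d}{=}\frac{m\chi^2_{m_0}}{\chi^2_{m_0}+\chi^2_{p_1}(m\Delta_1)},
\]
where the two chi-square variables are independent. If $\Delta_1=0$, the denominator is $\chi^2_m$. We can therefore fix an absolute $\epsilon$ with $\Pr(|c_l|^2<4\epsilon m_0)\le10^{-3}$ under $H_0$. In general
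\[
\mE|c_l|^2\le4m_0/\Delta_1+me^{-m\Delta_1/8}.
\]
By Markov's inequality, the rule based on small $c$ rejects with probability at most $0.01$ under $H_0$. It rejects with probability at least $0.99$ if $\Delta_1\ge\Delta_0/2$ and $\Delta_0$ is large. It remains to treat the other rules under $H_0$ and when $\Delta_2\ge\Delta_0/2$.

Let $d\ge2$. Under $H_0$ an overflow has probability below $0.01$. The squared cosine has mean $p_0/n_0\le0.01$, so it exceeds $0.4$ with probability at most $1/40$. Under $H_1$, some combination of the rows of $V$ equals $\sqrt{\Delta_2}\,c$ plus a standard normal vector. If $|c|^2\ge\epsilon n_0/2$ and $\Delta_2$ is large, the squared cosine therefore exceeds $0.9$ with probability at least $0.99$. If $|c|^2<\epsilon n_0/2$, the test rejects anyway. The restriction of $V$ to $c^\perp$ is a centered Gaussian matrix, so the least singular value of $V$ is at least $1$ with probability at least $0.99$. Rounding then changes the squared cosine by less than $0.05$. The length is $O\{n_0p_0\log(p\kappa)\}=O\{d^2\log(p\kappa)\}$.

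Let $d\le1$. Under $H_0$ the eight vectors lie in a half-space with probability at most $1/16$ \citep{Wen}. If $\Delta_2$ is large and all $c_l^2\ge\epsilon$, then with probability at least $0.99$ every $\Sigma_*^{-1/2}V_l$ is within angle $\pi/4$ of $\Sigma_*^{-1/2}\mu_*$. This proves the case $d=0$.

For $d=1$, round the direction of $V_l$ to a centrally symmetric grid of about $C\sqrt\kappa$ equally spaced directions. The map $\Sigma_*^{-1/2}$ expands angles by at most $\sqrt\kappa$, so for large $C$ the two probability bounds change by at most $0.01$. Whether the rounded directions lie in an open half-plane is determined by the order of the sixteen integers that encode them and their opposites. Two machines can compare integers of $O(\log\kappa)$ bits, with error $10^{-4}$, using $O(\log\log\kappa)$ bits \citep{Nis}. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2} for bounded $d$}

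Put $R=\kappa^{1/5}$ and $\lambda=\log R$. In the rest of the paper,
\[
x\lesssim y\quad\text{means}\quad x\le y\exp\{(p+\log\Delta+\log\lambda)^{C}\}\ \text{ for an absolute constant }C .
\]
Only finitely many such constants occur. We choose $C_0$ so large that every such factor is at most $e^{\sqrt\lambda}$, that $p+\log\Delta\le\lambda^{1/10}$, and that $\lambda$ exceeds any absolute constant we need.

We will put priors on $H_0$ and $H_1$ and bound the difference of the average rejection probabilities. By averaging, we may fix all the randomness of the protocol. Let $B$ be its length. The machines are independent and identically distributed given the parameters, so we may number them in the order in which they first speak. Hence we may assume $k\le B$. The transcript $\Pi$ takes at most $2^B$ values. For each value $\pi$, and likewise for each initial segment of a transcript,
\begin{equation}\label{rect}
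1\{\Pi=\pi\}=\prod_{l=1}^kf_{l,\pi},
\end{equation}
where $f_{l,\pi}$ is an indicator that depends only on the data of machine $l$.

In the two cases of this subsection there is a nuisance vector $\theta$. For an indicator $f$, let $F_0(\theta)$ and $F_1(\theta)$ be its expectations under the two hypotheses. By (\ref{rect}), the total variation distance between the two laws of $\Pi$ is at most the sum of $\mE_\theta|F_1-F_0|$ over at most $B2^B$ indicators.

\medskip\noindent\emph{The case $d=1$.}
Let $\theta$ be uniform on $[-1,1]^m$, and let $\eta$ be uniform on the powers of two in $[R^{-2},R^{-1}]$. There are at least $\lambda$ such powers. A machine observes a standard normal $m\times m$ matrix $X$ and the vector $y=X^\top\theta+\eta(\vartheta\one+u)$. Here $u$ is standard normal, and $\vartheta$ is $0$ under $H_0$ and $\sqrt\Delta$ under $H_1$. After multiplication of the data by $3\sqrt pR^2$, the covariance has eigenvalues in $[1,\kappa]$.

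Put $f_X(z)=f(X,X^\top z)1\{\max_i|z_i|\le1+1/p\}$, so that $\|f_X\|_2^2\le e2^m$. Up to an error $\lesssim R^{-1/2}$ caused by this truncation, $F_1-F_0$ is the average over $X$ of a convolution of $f_X$ with a signed measure. At frequency $Xa$, the Fourier transform of this measure has modulus at most
\[
\min(2,\sqrt{m\Delta}\,\eta|a|)\,e^{-\eta^2|a|^2/2}.
\]
The squares of these bounds sum over $\eta$ to $O(\log(m\Delta))$. By Plancherel's theorem and Jensen's inequality, the average of $\mE_\theta|F_1-F_0|$ over $\eta$ is $O(\sqrt{\log(m\Delta)/\lambda})$. For $B\le c_0\log\log\kappa$, the total variation distance is at most $\lambda^{-1/3}$.

\medskip\noindent\emph{The case $d\ge2$ and $B\le\lambda/4$.}
Let $\theta\sim N(0,R^2I_{p-1})$. A machine observes a standard normal $(p-1)\times m$ matrix $X$ and $y=X^\top\theta+\vartheta\one+u$, with $\vartheta$ and $u$ as before. Outside an event of probability $e^{-\lambda^2/4}$ we have $|\theta|\le R\lambda$. Multiplication by $2R\lambda$ then puts the eigenvalues of the covariance in $[1,\kappa]$.

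Let $\chi$ be the law of $\theta$ multiplied by the sign of $F_1-F_0$. Let $g_X$ be the image of $\chi$ under $\theta\mapsto X^\top\theta$, convolved with the difference of the two noise densities. Then $\mE_\theta|F_1-F_0|\le\mE_X\|g_X\|_1$, and
\[
|\hat g_X(a)|\le|\hat\chi(Xa)|\sqrt{m\Delta}\,|a|e^{-|a|^2/2}.
\]
Since $Xa\sim N(0,|a|^2I_{p-1})$ and $p-1\ge m+1$, Plancherel's theorem gives
\[
\mE_X|\hat\chi(Xa)|^2\lesssim\min\{1,(R|a|)^{-(p-1)}\}\le(R|a|)^{-m-1}.
\]
Hence $\mE_X\|g_X\|_2^2\lesssim R^{-m-1}$. The expected mass of $|g_X|$ outside the ball of radius $2R\lambda^2$ is $O(e^{-\lambda^2/4})$. The Cauchy--Schwarz inequality on this ball gives $\mE_X\|g_X\|_1\lesssim R^{-1/2}$. So the total variation distance is $\lesssim R^{-1/4}$. For any absolute constant $d_0$, this proves the theorem for $2\le d<d_0$, provided $c_0\le1/(20d_0^2)$. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2} for large $d$}

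\subsubsection*{Step 1. The priors}

Let $\delta=10^{-3}$ and put
\[
h=\lfloor d/4\rfloor,\quad r=\lfloor\delta h\rfloor,\quad q=p-r,\quad w=m+h,\quad t=\lfloor r/10\rfloor,\quad b=\lfloor\delta h\lambda\rfloor .
\]
Take $d\ge d_0$, where $d_0$ is so large that $r\ge10^6$. For small $c_0$ we have $B\le\delta rh\lambda/2$. Hence
\[
2^B\le R^{\delta rh/2},\qquad 2^b\le R^{\delta h},\qquad k\le\lambda^2 .
\]
Let $\Pi_j$ consist of the first $jb$ bits of the transcript, or all of it if it is shorter. Then $\Pi_r=\Pi_{r+1}=\Pi$. We call $j$ the \emph{stage}. Put
\[
\varepsilon_j=\lambda^{-100(j+1)},\qquad \eta=\varepsilon_r^3\lambda^{-70}\Delta^{-1/2},\qquad K=\lambda/\eta,\qquad M=p\log\lambda .
\]
The quantities $1/\eta$, $K$ and $e^{M^2}$ are all $\lesssim1$. Call an event \emph{negligible} if its probability is $\lesssim R^{-1/p}$. A union of $\lesssim1$ negligible events is negligible and has probability at most $\lambda^{-100}$.

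Let $\Theta\in\mR^{r\times q}$ have independent $N(0,R^2)$ entries. Let $s$ be uniform on $[0,1/r]^{r-1}$ and put $v=(-s,1)\in\mR^r$. Machine $l$ observes $X_l\in\mR^{q\times m}$ and
\[
Y_l=\Theta X_l+E_l,\qquad E_l=N_l+\eta G_l,\qquad
N_l=\begin{pmatrix}Z_l\\ s^\top Z_l+\vartheta\one^\top\end{pmatrix}.
\]
Here $X_l$, $G_l$ and $4Z_l$ are independent standard normal matrices. Thus $v^\top N_l=\vartheta\one^\top$. Under the null prior $\vartheta=0$, and under the alternative $\vartheta=\vartheta_1:=\eta\sqrt{2\Delta}$.

Each entry of $v^\top(Y_l-\Theta X_l)$ has mean $\vartheta$ and variance at most $2\eta^2$. So the alternative has separation at least $\Delta$. A column of $E_l$ has covariance between $\eta^2I$ and $I$. Outside a negligible event $|\Theta|\le R\lambda$, and multiplication of the data by $2R\lambda/\eta$ then puts the eigenvalues of $\Sigma$ in $[1,\kappa]$. It remains to show that
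\begin{equation}\label{goal}
\Pr\nolimits_{\vartheta=0}(\text{accept})\le\Pr\nolimits_{\vartheta=\vartheta_1}(\text{accept})+\lambda^{-7}.
\end{equation}
We discard the negligible event that some $|X_l|>\lambda$, by including $1\{|X_l|\le\lambda\}$ in every $f_{l,\pi}$. All events below are intersected with the complement of the discarded event.

Given $X_l$, draw $W_l$ uniformly among the $q\times w$ matrices with orthonormal columns whose span contains the columns of $X_l$. Put $U_l=W_l^\top X_l$ and $\Phi_l=\Theta W_l$. By rotation invariance, $U_l$ is independent of $W_l$. It has density proportional to
\begin{equation}\label{Udens}
\det(U^\top U)^{(q-w)/2}e^{-|U|^2/2}.
\end{equation}
Given $W_l$, the data of machine $l$ are equivalent to $D_l=(U_l,Y_l)$, where $Y_l=\Phi_lU_l+E_l$. When a single machine is discussed, we drop the index $l$ and suppress the dependence on $W_l$.

The \emph{reference experiment} for machine $l$ is the null experiment with $E_l$ replaced by an independent standard normal matrix. The null law of the parameters and data has density at most $\eta^{-rm}\lesssim1$ with respect to it. So an event that is negligible in a reference experiment is negligible under the null. With $E$ standard normal, let
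\[
F_\pi(\Phi)=\mE f_\pi(U,\Phi U+E),
\]
and let $\nu_{\pi,\Phi}$ be the law of $(U,\Phi U+E)$ given $f_\pi=1$. By (\ref{rect}), this is the law of $D$ given $\Pi_j=\pi$ and $(\Theta,s,W)$ in the reference experiment. All selections below are made measurably, and objects on null sets are defined arbitrarily.

\subsubsection*{Step 2. Pinned frequencies}

Let $J$ range over the subsets of $\{1,\dots,m\}$ with $1\le|J|\le r$. Subscripts $J$ and $-J$ select the observations in $J$ and outside $J$. Project the columns of $U_J$ on the orthogonal complement of the columns of $U_{-J}$. In an orthonormal basis that depends only on $U_{-J}$, this gives an $(h+|J|)\times|J|$ matrix $\bar U_J$.

Divide $\mR^{h+|J|}$ into cubes of side $1/R$, called \emph{cells}. We say that $D$ \emph{hits} a cell if the cell contains $\bar U_Ja$ for some $|a|\le2K$. Since $|U|\le\lambda$, the number of cells hit is $\lesssim R^r$. For a law $\nu$ of $D$, call a cell \emph{$\beta$-heavy} if
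\[
\nu(D\text{ hits the cell}\mid D_{-J})\ge R^{-\beta h}.
\]
For each value of $D_{-J}$,
\begin{equation}\label{count}
\text{the number of $\beta$-heavy cells is }\lesssim R^{r+\beta h}.
\end{equation}
Define the set $\cP_\beta(\nu,D)$ of \emph{pinned frequencies} as follows. It consists of those $\xi\in\mR^m$ with $|\xi|\le K$ such that, for every $J$, there is $a$ with $|a-\xi_J|\le\lambda$ and $\bar U_Ja$ in a $\beta$-heavy cell. It contains the ball of radius $\lambda$, because the cell of the origin is always hit. It increases with $\beta$. Let $Q^j_{l,\beta}$ be the symmetric convex hull of $\cP_\beta(\nu_{\Pi_j,\Phi_l},D_l)$.

\begin{lemma}\label{Lfew}
Under the null, the following holds for every $j\le r+1$ outside a negligible event. There are subspaces $S_l\subset\mR^m$ with $\sum_l\dim S_l<t$ such that $Q^j_{l,0.8}$ lies within distance $\lambda^2$ of $S_l$. For $j=0$ one can take all $S_l=\{0\}$.
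\end{lemma}

\begin{proof}
Fix a value $\pi$ of $\Pi_j$, without conditioning on it. Let $t_l$ be the least dimension of a subspace within $\lambda^2$ of which $\cP_{0.8}(\nu_{\pi,\Phi_l},D_l)$ lies. Suppose that $t_l\ge i$, where $1\le i\le t$.

Choose $i$ pinned frequencies whose parallelepiped has at least half the largest possible volume. Each is at distance at least $\lambda^2/2$ from the span of the others. So the $m\times i$ matrix they form has least singular value at least $\lambda^2/(2\sqrt p)$. Let $J$ index its largest $i\times i$ minor in absolute value. By Cramer's rule, every row is a combination of the rows in $J$ with coefficients in $[-1,1]$. Hence the submatrix on $J$ has least singular value at least $\lambda^2/(2p^{3/2})$. By the definition of pinned frequencies, there is an $i\times i$ matrix $A$ with $|A|\lesssim1$ and least singular value at least $2$, such that each column of $\bar U_JA$ lies in a $0.8$-heavy cell.

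Round $A$ to a grid of mesh $1/(R\lambda p)$. There are $\lesssim R^{i^2}$ possible results. Each has least singular value at least $1$, and the columns of $\bar U_JA$ move by at most $1/R$. Given $(\Theta,s,W,D_{-J})$, the heavy cells are fixed, and $\bar U_J$ has density $\lesssim1$ by (\ref{Udens}). A union bound over $J$ and the grid, with (\ref{count}), gives
\[
\Pr(t_l\ge i\mid\Theta,s,W_l)\lesssim R^{i^2}\big(R^{r+0.8h}R^{-h-i}\big)^i=R^{-i(0.2h-r)}.
\]
So this probability is at most $R^{-0.19hi}$.

If $\sum_lt_l\ge t$, there are integers $0\le i_l\le t_l$ with sum $t$, and there are at most $k^t$ choices for them. The machines are conditionally independent. Summing over $\pi$ bounds the failure probability by $2^Bk^tR^{-0.19ht}$, which is negligible. For $j=0$ there is one value of $\pi$, and we use $i=1$.
\end{proof}

\subsubsection*{Step 3. Perturbing one row of $\Phi$}

A \emph{frame} is a triple $(g,\sigma,\Phi^\circ)$, where $g\in\mR^r$ is a unit vector, $R^{1-4\delta}\le\sigma\le2R\lambda$, and $\Phi^\circ\in\mR^{r\times w}$. We call $g$ its \emph{direction}. Fix a frame and consider the auxiliary model
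\begin{equation}\label{aux}
\Phi=\Phi^\circ+g\theta^\top,\qquad\theta\sim N(0,\sigma^2I_w),\qquad D=(U,\Phi U+E),
\end{equation}
with $E$ standard normal. Let $\bar F_\pi=\mE_\theta F_\pi(\Phi)$, and let $\bar\nu_\pi$ be the law of $D$ given $f_\pi(D)=1$ in this model. Let $\cT$ be the set of pairs $(U,Y)$ with $|Y-(\Phi^\circ+g\theta^\top)U|\le M$ for some $|\theta|\le\sigma$. None of these objects depends on the value of $\theta$.

\begin{lemma}\label{Lrow}
In model (\ref{aux}) the following hold.
\begin{itemize}
\item[(a)] The probability that $f_\pi(D)=1$, $D\in\cT$, and one of the inclusions
\begin{equation}\label{incl}
\cP_{0.2}(\bar\nu_\pi,D)\subset\cP_{0.4}(\nu_{\pi,\Phi},D)\subset\cP_{0.6}(\bar\nu_\pi,D)\subset\cP_{0.8}(\nu_{\pi,\Phi},D)
\end{equation}
fails is $\lesssim R^{-h/20}\bar F_\pi$.
\item[(b)] Let $\Xi\in\mR^{r\times m}$ with $|\Xi|\le K$. Suppose that $0\le f\le f_\pi1_\cT$, and that $f(D)=0$ whenever $\Xi^\top g\in\cP_{0.2}(\bar\nu_\pi,D)$. Then
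\[
\mE_\theta\big|\mE\{f(D)e^{\mathrm i\ip\Xi E}\mid\theta\}\big|\lesssim R^{-h/20}\bar F_\pi .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $o=(Y-\Phi^\circ U)^\top g=U^\top\theta+u$, where $u=E^\top g$, and put $E_\perp=(I-gg^\top)E$. Then $D$ is equivalent to $(U,E_\perp,o)$, and $U,E_\perp,\theta,u$ are independent. Given $U$, the vector $o$ is $N(0,I+\sigma^2U^\top U)$. On $\cT$,
\[
o^\top(I+\sigma^2U^\top U)^{-1}o=\min\{|\theta|^2/\sigma^2+|u|^2:o=U^\top\theta+u\}\le1+M^2 .
\]
Therefore, for $D\in\cT$ with $|U|\le\lambda$,
\begin{equation}\label{low}
\text{the density of $o_J$ given $(U,o_{-J})$ is }\gtrsim R^{-r}.
\end{equation}

(a) Condition on $f_\pi(D)=1$. An inclusion holds if, for every $J$, each cell that is hit and is heavy for the left side is heavy for the right side. Fix $J$. Given $(\theta,D_{-J})$, the law of $D$ is $\nu_{\pi,\Phi}(\cdot\mid D_{-J})$, and the heavy cells of $\bar\nu_\pi$ are fixed. By (\ref{count}), the first and third inclusions fail through $J$ with probability $\lesssim R^{r-0.2h}$.

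For the second inclusion, Bayes' formula and (\ref{low}) show that, on $\cT$, the density of $\theta$ given $D$ is $\lesssim R^r$ times its density given $D_{-J}$ in (\ref{aux}). At the cost of this factor, we may take $D\sim\bar\nu_\pi$ and treat $\theta$ as conditionally independent of $D$ given $D_{-J}$. The heavy cells of $\nu_{\pi,\Phi}$ are determined by $(\theta,D_{-J})$. The same count now gives a bound $\lesssim R^{2r-0.2h}$. Sum over $J$.

(b) Put $\xi=\Xi^\top g$. Write $f=\sum_Jf_J$ according to the first $J$ which shows that $\xi$ is not pinned. Fix $J$ and condition on $D_{-J}$. Let $\gamma=\mE(f_\pi\mid D_{-J})$. Let $\bar\theta$ be the component of $\theta$ orthogonal to the columns of $U_{-J}$. It is conditionally $N(0,\sigma^2I_{h+|J|})$ and independent of the other component, which we also fix. The standard normal density $\phi$ on $\mR^J$ satisfies
\[
\phi(u)e^{\mathrm i\ip{\xi_J}u}=(2\pi)^{-|J|}\int e^{-|a-\xi_J|^2/2}e^{\mathrm i\ip au}\,da .
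\]
Substituting $u=o_J-U_J^\top\theta$ gives
\[
\big|\mE\{f_Je^{\mathrm i\ip\Xi E}\mid\theta,D_{-J}\}\big|\le\int e^{-|a-\xi_J|^2/2}\,|\hat\chi_a(\bar\theta)|\,da .
\]
Here $\chi_a$ is a complex measure on $\mR^{h+|J|}$ that does not depend on $\bar\theta$, and
\[
|\chi_a|(S)\le\mE_{U_J,E_{\perp,J}}\Big[1\{\bar U_Ja\in S\}\int f_J\,do_J\Big]
\lesssim R^r\gamma\,\bar\nu_\pi(\bar U_Ja\in S,\ f_J>0\mid D_{-J}),
\]
by (\ref{low}). The total mass is $\lesssim R^r\gamma$. If $|a-\xi_J|\le\lambda$ and $f_J>0$, the cell of $\bar U_Ja$ is hit and is not $0.2$-heavy. For such $a$, every cell has mass $\lesssim R^{r-0.2h}\gamma$. Hence
\[
\mE|\hat\chi_a(\bar\theta)|^2\le\iint e^{-\sigma^2|x-x'|^2/2}\,d|\chi_a|(x)\,d|\chi_a|(x')
\lesssim R^{2r-0.2h}(1+R/\sigma)^{h+r}\gamma^2\lesssim R^{-h/10}\gamma^2 .
\]
The other values of $a$ contribute $\lesssim R^re^{-\lambda^2/4}\gamma$. Average over $D_{-J}$, using $\mE\gamma=\bar F_\pi$, and sum over $J$.
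\end{proof}

\subsubsection*{Step 4. Good frames}

By the theorem of \citet{John} and rounding, there is a family $\mathfrak E$ of $\lesssim1$ centered ellipsoids with the following property. Every set $\cP\subset\mR^m$ lying between the balls of radii $1$ and $K$ has an associated $[\cP]\in\mathfrak E$ with
\[
\cP\subset[\cP]\subset p\,\mathrm{conv}(\cP\cup-\cP).
\]
Fix a frame, a value $\pi$ of $\Pi_j$, and a continuation $\pi'$, that is, a compatible value of $\Pi_{j+1}$. The \emph{label} of $D$ is the pair
\[
c=(\cK,\cK^+)=\big([\cP_{0.2}(\bar\nu_\pi,D)],\ [\cP_{0.6}(\bar\nu_{\pi'},D)]\big).
\]
Let $f_c$ be the indicator that $f_{\pi'}(D)=1$, $D\in\cT$, and the label is $c$. Put
\[
H_c(N)=\mE f_c(U,\Phi U+N+\eta G),\qquad \hat f_c(\Xi)=\mE\{f_c(U,\Phi U+E)e^{\mathrm i\ip\Xi E}\},
\]
with $G$ and $E$ standard normal. Let $\alpha=1-\eta^2$, and let $\Xi$ have independent $N(0,\alpha/\eta^2)$ entries. Completing the square in the ratio of the densities of $N+\eta G$ and $E$ gives
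\begin{equation}\label{four}
H_c(N)=\eta^{-rm}e^{\ip NN/(2\alpha)}\,\mE_\Xi\{\hat f_c(\Xi)e^{-\mathrm i\ip\Xi N/\alpha}\}.
\end{equation}
Let $\tilde H_c$ be the right side with the expectation restricted to $\{|\Xi|\le K,\ \Xi^\top g\in\cK\}$. Reading $\ip\cdot\cdot$ as bilinear, it is an entire function of $N$.

We call the frame \emph{good} for $(\pi,\pi',\Phi,W)$ if $\Phi=\Phi^\circ+g\theta^\top$ for some $|\theta|\le\sigma$, and the following hold.
\begin{itemize}
\item[(G1)] $|H_c(N)-\tilde H_c(N)|\le R^{-2}F_{\pi'}(\Phi)$ for all labels $c$ and all real $N$ with $|N|\le M$.
\item[(G2)] Under $\nu_{\pi',\Phi}$, the probability that $D\in\cT$ and (\ref{incl}) fails for $\pi$ or for $\pi'$ is at most $R^{-2}$.
\end{itemize}

\begin{lemma}\label{Lframe}
Fix a machine, a stage $j\le r$, and a subspace $V\subset\mR^r$ of dimension $r_1=\lceil r/2\rceil$. There is a frame with direction in $V$ that is a function of $(\Pi_j,\Phi,W)$ and an independent random seed. Outside a negligible event of the reference experiment, it is good for $(\Pi_j,\Pi_{j+1},\Phi,W)$.
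\end{lemma}

\begin{proof}
We work in the reference experiment. Let $e\in\mR^w$ be a uniform unit vector orthogonal to the columns of $U$. Let $z$ be the projection of $\Phi e$ on $V$, and let $\mathcal F$ be generated by $(\Pi_j,W,e,\Phi-ze^\top)$. We first show that the following hold outside a negligible event.
\begin{itemize}
\item[(i)] The Lebesgue density of $z$ given $\mathcal F$, evaluated at $z$, is at most $R^{\delta r-r_1}$.
\item[(ii)] The density of $e$ given $(\Pi_j,\Phi,W)$ with respect to the uniform law, evaluated at $e$, is at most $R^{\delta h}$.
\end{itemize}

For (i), put $x=We$, and let $S$ be the orthogonal complement of $x$ in the span of $W$. Given $S$, the vector $x$ is uniform on the unit sphere of $S^\perp$ and independent of the parameters and data. The choice of the basis $W$ carries no further information. So the density in (i) is determined by $\Pi_j$, $S$, $x$, the restriction of $\Theta$ to $S$, and the projection of $\Theta x$ on $V^\perp$. The set where it is too large has Lebesgue measure at most $R^{r_1-\delta r}$.

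Draw $h$ conditionally independent copies $x_1,\dots,x_h$ of $x$, with Gram matrix $\Gamma$. Fix $\pi$. Condition on $S$, the $x_i$, the restriction of $\Theta$ to $S$, and the projection of $\Theta$ on $V^\perp$. The corresponding $z_1,\dots,z_h$ have joint density at most $R^{-r_1h}(\det\Gamma)^{-r_1/2}$. Now $\det\Gamma$ is a product of independent beta variables whose first parameters are at least $(q-w-h)/2>r_1$. So $\mE(\det\Gamma)^{-r_1/2}\lesssim1$. By Jensen's inequality and a union bound over $\pi$,
\[
\Pr\{\text{(i) fails}\}^h\le\Pr\{\text{(i) fails for all of }x_1,\dots,x_h\}\lesssim2^BR^{-\delta rh}\le R^{-\delta rh/2}.
\]

For (ii), the set of bad $e$ has uniform measure at most $R^{-\delta h}$ for each $(\pi,\Phi,W)$. Let $\beta$ be the probability that $e$ is bad, given the parameters, the data and $W$. Put $a=R^{-1/p}$ and draw conditionally independent copies $e_1,\dots,e_h$. Each $e_i$ is within $a/(2p)$ of the span of its predecessors with conditional probability at most $a/2$. So on $\{\beta>a\}$, with conditional probability at least $(a/2)^h$, all the $e_i$ are bad and all these distances exceed $a/(2p)$.

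If we condition only on $(\Phi,W)$, the orthogonal complement of the columns of $U$ is a uniform $h$-dimensional subspace. Given its predecessors, $e_i$ then has density at most $\mathrm{dist}^{-m}$ with respect to the uniform law, where $\mathrm{dist}$ is its distance from their span. Indeed, for $i\ge2$, $\mathrm{dist}^2$ is beta with parameters $(h-i+1)/2$ and $(i-1)/2$, while under the uniform law the first parameter is larger by $m/2$. A union bound over $\pi$ gives
\[
\Pr(\beta>a)\le(2/a)^h\,2^B\{(2p/a)^mR^{-\delta h}\}^h\lesssim R^{h+\delta rh/2-\delta h^2}.
\]
So $\mE\beta\le a+\Pr(\beta>a)\lesssim R^{-1/p}$, which proves (ii).

Now draw $z^\circ$ independently from the law of $z$ given $\mathcal F$. Put $\zeta=z-z^\circ$ and $\Phi^\circ=\Phi-\zeta e^\top$. The law of $(\Pi_j,W,e,\Phi^\circ)$ equals that of $(\Pi_j,W,e,\Phi)$. Let $\mathcal G$ be the event that (i) and (ii) hold for both $\Phi$ and $\Phi^\circ$, and that $R^{1-4\delta}\le|\zeta|\le R\lambda$. Its complement is negligible: by (i), the lower bound fails with probability $\lesssim R^{\delta r-4\delta r_1}$, and the upper bound is a Gaussian tail bound. On $\mathcal G$ take $g=\zeta/|\zeta|$, and let $\sigma$ be the power of two with $\sigma/2<|\zeta|\le\sigma$. Then $\Phi=\Phi^\circ+g\theta^\top$ with $\theta=|\zeta|e$. Off $\mathcal G$ take any frame with direction in $V$.

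For a frame and a value $\pi$, define
\begin{align*}
\mathrm{Err}(\Phi)=\sum_{\pi'}\Big[&\Pr\{f_{\pi'}(D)=1,\ D\in\cT,\ \text{(\ref{incl}) fails for $\pi$ or $\pi'$}\mid\Phi\}\\
&+\sum_c\mE_\Xi\big(|\hat f_c(\Xi)|\,1\{|\Xi|>K\text{ or }\Xi^\top g\notin\cK\}\big)\Big].
\end{align*}
There are at most $2^b$ continuations, and $f_{\pi'}\le f_\pi$ for each. Also $\Pr(|\Xi|>K)\le e^{-\lambda^2/4}$. So Lemma \ref{Lrow} gives, in model (\ref{aux}),
\begin{equation}\label{err}
\mE_\theta\mathrm{Err}(\Phi)\lesssim R^{\delta h-h/20}\bar F_\pi .
\end{equation}
Given $(\Pi_j,W,\Phi^\circ)$, the law of $(e,\zeta)$ restricted to $\mathcal G$ is at most $R^{\delta h+\delta r-r_1}$ times the product of the uniform law and Lebesgue measure. Pass to polar coordinates. For each of the $O(\lambda)$ values of $\sigma$, the restricted law of $(g,\theta)$ is $\lesssim R^{\delta h+\delta r}$ times the product of the uniform law on the unit sphere of $V$ and $N(0,\sigma^2I_w)$. By (\ref{err}) and Markov's inequality,
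\begin{equation}\label{err2}
\Pr\{\mathcal G,\ \mathrm{Err}(\Phi)>R^{-h/40-\delta h}\bar F_{\Pi_j}\}\lesssim R^{4\delta h-h/40}.
\end{equation}

Next we compare $\bar F_\pi$ with $F_\pi(\Phi)$. Since $|\theta|\le\sigma$, we have $\bar F_\pi\lesssim F^*_\pi:=\mE F_\pi(\Phi+g\theta'^\top)$, where $\theta'\sim N(0,2\sigma^2I_w)$. For nonrandom $(g,\sigma)$, the ratio $F^*_{\Pi_j}/F_{\Pi_j}(\Phi)$ has mean at most $1$. Indeed, by (\ref{rect}) it is the likelihood ratio of the transcript for the experiment in which this one machine uses the perturbed $\Phi$. Given $(\Pi_j,\Phi,W,e)$, the density of $\zeta$ on $\mathcal G$ is at most $R^{\delta r-r_1}$. So the ratio, restricted to $\mathcal G$, has mean $\lesssim R^{\delta r}$. Thus $\bar F_{\Pi_j}\le R^{\delta h}F_{\Pi_j}(\Phi)$ outside a negligible event. With (\ref{err2}), outside a negligible event,
\begin{equation}\label{err3}
\Phi=\Phi^\circ+g\theta^\top\text{ with }|\theta|\le\sigma,\qquad \mathrm{Err}(\Phi)\le R^{-h/40}F_{\Pi_j}(\Phi).
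\end{equation}

This statement involves only the frame and $(\Pi_j,\Phi,W)$. We may therefore redraw the frame from its conditional law given $(\Pi_j,\Phi,W)$, using an independent seed. Finally, by (\ref{rect}), a continuation $\pi'$ has conditional probability at most $F_{\pi'}(\Phi)/F_\pi(\Phi)$. So $F_{\Pi_j}\le R^{2\delta h}F_{\Pi_{j+1}}$ except with probability $2^bR^{-2\delta h}$. Then (\ref{err3}) gives $\mathrm{Err}(\Phi)\le R^{-3}F_{\Pi_{j+1}}(\Phi)$. This implies (G2), and it implies (G1) by (\ref{four}).
\end{proof}

Fix a family of $\lesssim1$ subspaces $V$ of dimension $r_1$ that approximates every such subspace within $\eta^3$, in the operator norm of the projections. Generate a frame for each machine, each stage $j\le r$ and each $V$ in the family. Use the same rule under the alternative.

Let $\Omega$ be the event that the conclusion of Lemma \ref{Lfew} holds, that all frames are good, that $|N_l|\le M/2$ and $|E_l|\le M$ for all $l$, and that (\ref{incl}) holds for the actual data, for every frame, at both $\Pi_j$ and $\Pi_{j+1}$. For a good frame, $|E_l|\le M$ implies $D_l\in\cT$. By Lemmas \ref{Lfew} and \ref{Lframe}, (G2) and Gaussian tail bounds, $\Omega$ has null probability at least $1-\lambda^{-50}$. On $\Omega$, the label of $D_l$ for any frame of stage $j$ satisfies
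\begin{equation}\label{sand}
\cK\subset pQ^j_{l,0.4},\qquad Q^{j+1}_{l,0.4}\subset\cK^+\subset pQ^{j+1}_{l,0.8}.
\end{equation}

Put $r_0=\lfloor r/2\rfloor-1$. Given a subspace $V_0$ of codimension at most one, we can select $r_0$ frames of a given machine and stage whose directions are within $\eta^3$ of $V_0$ and have pairwise inner products at most $\eta^3$ in absolute value. To do so, take each $V$ close to a subspace of $V_0$ orthogonal to the earlier directions. The \emph{first list} is the one obtained with $V_0=\mR^r$. The \emph{second list} is the one obtained with $V_0=v^\perp$. The first list is a function of $\Pi_j$, $\Phi_l$, $W_l$ and the seeds.

\subsubsection*{Step 5. Moving the hyperplane}

\begin{lemma}\label{Lpoly}
Let $u\ge e^{-\lambda^5}$ be a measurable function on $[-\rho,\rho]$, with average $\bar u$. Suppose that $\tilde u$ is holomorphic on the disc $|\tau|\le2\rho$, that $|\tilde u|\le e^{\lambda^5}$ there, and that $|u-\tilde u|\le R^{-1/2}u$ on $[-\rho,\rho]$. Then, for $\tau\in[-\rho,\rho]$,
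\[
u(0)\le\lambda^{25}\bar u,\qquad |u(\tau)-u(0)|\le\lambda^{25}\big(|\tau|/\rho+R^{-1/2}\big)\bar u .
\]
\end{lemma}

\begin{proof}
By Cauchy's estimates, the Taylor polynomial $P$ of $\tilde u$ of degree $n_1=\lceil4\lambda^5\rceil$ satisfies $|P-u|\le2R^{-1/2}u$ on the interval. Markov's inequality for polynomials \citep{BE} states that $\sup|P'|\le n_1^2\sup|P|/\rho$. So $|P|\ge\frac12\sup|P|$ on a subinterval of length $\rho/(2n_1^2)$, and hence $\sup|P|\le9n_1^2\bar u$. Both claims follow.
\end{proof}

Fix a stage $j$. Divide the range of $s$ into congruent subcubes with side between $\varepsilon_j/(2\lambda)$ and $\varepsilon_j/\lambda$. For each machine $l$, use the frame in its first list that maximizes $|\ip gv|$ at the center of the subcube containing $s$. Call its direction $g_l$, and let $c_l=(\cK_l,\cK_l^+)$ be the resulting label of $D_l$. Put
\[
\omega=\big(\Pi_{j+1},\Theta,(W_l)_l,\text{seeds},s,(c_l,Z_l)_l\big).
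\]
As base measure take counting measure for the transcript and labels, Lebesgue measure for the $Z_l$, and the prior for the rest. Let $\phi_Z$ be the density of $Z_l$. On the event that every $D_l$ lies in its set $\cT$, the variable $\omega$ has density
\[
\cL_\vartheta(\omega)=\prod_lH_{l,c_l}(N_l)\phi_Z(Z_l).
\]
To turn the additive error in (G1) into a relative error, define
\begin{equation}\label{floor}
\cL^+_\vartheta(\omega)=\prod_l\big\{H_{l,c_l}(N_l)+R^{-1}F_{l,\Pi_{j+1}}(\Phi_l)+e^{-\lambda^2}\big\}\phi_Z(Z_l).
\end{equation}
Expand the product. A term without $e^{-\lambda^2}$ describes an experiment in which some set of $i$ machines has standard normal noise, so its mass is at most $(|\mathfrak E|^2/R)^i$. The other terms have total mass $\lesssim2^Be^{-\lambda^2}$. Hence, for every $\vartheta$,
\begin{equation}\label{mass}
\int(\cL_\vartheta^+-\cL_\vartheta)\le R^{-1/2},\qquad\int\cL^+_\vartheta\le2 .
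\end{equation}

Let $L\ge1$ and $\rho=\varepsilon_j\lambda^{-30}L^{-2}$. Let $A_l$ be the span of the semi-axes of $\cK_l$ longer than $L$. Fix $\dot\vartheta\in\{0,1\}$. Let $\dot s\in\mR^{r-1}$ be a function of $\omega$ that depends on $s$ only through its subcube, and on $Z_l$ only through the restriction of $Z_l$ to $A_l$. Put $y_l=Z_l^\top\dot s+\dot\vartheta\one$. With $N_l$ formed at $\vartheta=0$, let $\cE$ be a set of $\omega$ on which the frames in use are good, $s$ is farther than $\rho L$ from the boundary of its subcube, and
\begin{equation}\label{conds}
|N_l|\le M/2,\qquad|\ip{g_l}v|\ge\varepsilon_j/2,\qquad|\dot s|\le L,\qquad y_l\perp A_l\qquad\text{for all }l .
\end{equation}
The boundary condition fails with probability at most $\lambda^{-28}$. For $|\tau|\le\rho$, define $T_\tau$ on $\cE$ by
\[
s\mapsto s+\tau\dot s,\qquad N_l\mapsto N_l(\tau)=N_l+\frac{\tau\,g_ly_l^\top}{\ip{g_l}{v_\tau}},\qquad v_\tau=(-s-\tau\dot s,1).
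\]
The new $Z_l$ consists of the first $r-1$ rows of $N_l(\tau)$, and the other coordinates of $\omega$ are unchanged. Since $v_\tau^\top N_l(\tau)=\tau\dot\vartheta\one^\top$, the matrix $N_l(\tau)$ is the one built from $T_\tau\omega$ with intercept $\tau\dot\vartheta$.

The map $T_\tau$ preserves the subcube and the restrictions of the $Z_l$ to the $A_l$. So it preserves $\dot s$. With these fixed, it translates $s$ and acts affinely on the restriction of $Z_l$ to $A_l^\perp$. It is therefore injective, with Jacobian
\[
\mathcal J_\tau=\prod_l\big(\ip{g_l}v/\ip{g_l}{v_\tau}\big)^{m-\dim A_l}.
\]

\begin{lemma}\label{Lflow}
For $\omega\in\cE$, the function $u(\tau)=\cL^+_{\tau\dot\vartheta}(T_\tau\omega)\mathcal J_\tau$ satisfies the hypotheses of Lemma \ref{Lpoly}.
\end{lemma}

\begin{proof}
Obtain $\tilde u$ by replacing each $H_{l,c_l}$ with $\tilde H_{l,c_l}$. For complex $|\tau|\le2\rho$ we have $|\ip{g_l}{v_\tau}|\ge\varepsilon_j/4$. Also $|y_l|\le L\lambda$, so $|N_l(\tau)-N_l|\le1/L$. If $\Xi^\top g_l\in\cK_l$, its projection on $A_l^\perp$ has norm at most $L$. Since $y_l\perp A_l$, it follows that $|\ip\Xi{N_l(\tau)-N_l}|\le1$. By (\ref{four}), the factor of $\tilde u$ belonging to machine $l$ has modulus $\lesssim1$. For real $\tau$, the corresponding factor of $u$ is at least $e^{-2\lambda^2}$. By (G1), the relative difference of the two factors is at most $1/R$. There are $k\le\lambda^2$ factors.
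\end{proof}

\subsubsection*{Step 6. Induction over the stages}

Consider the following two statements under the null.
\begin{itemize}
\item[(N$_j$)] For every machine, some direction $g$ in its first list of stage $j$ has $|\ip gv|\ge\varepsilon_j$.
\item[(D$_j$)] If $\xi_l\in Q^j_{l,0.4}$ for all $l$ and $|\sum_lN_l\xi_l|\le1$, then $\max_l|\xi_l|\le1/\varepsilon_j$.
\end{itemize}
The first says that the normal has not yet been found. The second says that no dependence has been found. Note that (N$_j$) implies the bound on $\ip{g_l}v$ in (\ref{conds}). We show that
\begin{equation}\label{induct}
\Pr\{\Omega,\ (\mathrm N_r),\ (\mathrm D_r)\}\ge1-\lambda^{-25}.
\end{equation}

On $\Omega$, (D$_0$) follows from Lemma \ref{Lfew}. The first lists of stage $0$ are independent of $s$. Each contains a direction with an entry of size at least $1/(2\sqrt r)$ among its first $r-1$ coordinates. So (N$_0$) fails with probability at most $4kr^{3/2}\varepsilon_0$.

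\medskip\noindent\emph{From (N$_j$) to (N$_{j+1}$).}
Use Step 5 with $L=p\lambda^2$ and $\dot\vartheta=0$. On $\Omega$, (\ref{sand}) and Lemma \ref{Lfew} give $\sum_l\dim A_l<t$. Fix a machine, and let $g'_1,\dots,g'_{r_0}$ be the directions in its first list of stage $j+1$. Since $r_0>t$, their span contains a unit vector $(-\dot s,0)$ with $\dot s\perp Z_lA_l$ for all $l$. This choice of $\dot s$ has the dependence required in Step 5. Some $g_i'$ has inner product at least $1/(2\sqrt r)$ in absolute value with $(-\dot s,0)$.

Let $\cE$ be the set where $\sum_l\dim A_l<t$, the conditions of Step 5 hold, and $\max_i|\ip{g_i'}v|<\varepsilon_{j+1}$. By Lemmas \ref{Lpoly} and \ref{Lflow} and a change of variables,
\[
\int_\cE\cL_0\le\frac{\lambda^{25}}{2\rho}\int_{-\rho}^\rho\int_{T_\tau\cE}\cL_0^+\,d\omega\,d\tau .
\]
The map $T_\tau$ preserves $\dot s$ and the $g_i'$. So a given point lies in $T_\tau\cE$ only for $\tau$ in an interval of length $4\sqrt r\varepsilon_{j+1}$. By (\ref{mass}), the right side is at most $4\sqrt r\lambda^{25}\varepsilon_{j+1}/\rho\le\lambda^{-39}$. Sum over the machines and add the probability of the boundary event. This gives
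\[
\Pr\{\Omega,\ (\mathrm N_j),\ \text{not }(\mathrm N_{j+1})\}\le2\lambda^{-28}.
\]

\medskip\noindent\emph{From (D$_j$) to (D$_{j+1}$).}
Suppose that $\Omega$ and (D$_j$) hold and that a tuple $(\xi_l)$ violates (D$_{j+1}$). Applying (D$_j$) to $(\lambda^{-100}\xi_l)$ shows that $\xi_l\notin\lambda^{100}Q^j_{l,0.4}$ for some $l$. Take the subspaces $S_{l'}$ of Lemma \ref{Lfew} at stage $j+1$, and let $\mathcal N=\sum_{l'}N_{l'}S_{l'}$. Then $\dim\mathcal N<t$.

Project the directions in the second list of machine $l$ at stage $j$ on $v^\perp$, and normalize them. They remain nearly orthonormal, so their squared projections on $\mathcal N$ sum to at most $1.01t$. Hence one of them, $\tilde g$, has projection of norm at most $1/2$. It is within $2\eta^3$ of the direction $g$ of its frame. There are at most $kr$ choices of $l$ and of the position in the list. We fix one choice and bound the probability that it occurs.

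Let $c=(\cK,\cK^+)$ be the label of $D_l$ for this frame. Now let $\omega$ consist of $\Pi_{j+1}$, $\Theta$, $s$, all the $W_{l'}$ and seeds, the pairs $(D_{l'},Z_{l'})$ for $l'\ne l$, and $(c,Z_l)$. Use the prior law as base measure for the other machines. On $\{D_l\in\cT\}$, the density of $\omega$ is $H_{l,c}(N_l)\phi_Z(Z_l)\prod_{l'\ne l}f_{l',\Pi_{j+1}}$. Add to $H_{l,c}$ the two terms in (\ref{floor}). As in (\ref{mass}), the total mass is then at most $2$.

Call a tuple \emph{admissible} if
\[
\xi_l\in\cK^+\setminus(\lambda^{100}/p)\cK,\qquad \xi_{l'}\in Q^{j+1}_{l',0.4}\ \ (l'\ne l),\qquad\Big|(I-\tilde g\tilde g^\top)\sum_{l'}N_{l'}\xi_{l'}\Big|\le1 .
\]
By (\ref{sand}), the violating tuple is admissible. Admissibility is unchanged when a matrix $\tilde ga^\top$ is added to $N_l$. Select an admissible tuple $\xi^*$ as a function of $\omega$ that is invariant under these additions. In the same way select $a\in\mR^m$ with
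\[
\sup_{\xi\in\cK}|\ip a\xi|\le1,\qquad\ip a{\xi_l^*}\ge\lambda^{100}/p .
\]
Then $|a|\le1$, since $\cK$ contains the unit ball. Put $y^*=\sum_{l'}N_{l'}\xi^*_{l'}$. On $\Omega$, (\ref{sand}) gives $\xi^*_{l'}\in pQ^{j+1}_{l',0.8}$ for all $l'$, so $y^*$ is within $kp\lambda^2M\le\lambda^6$ of $\mathcal N$. It is also within $1$ of the line through $\tilde g$. Therefore $|\ip{\tilde g}{y^*}|\le\lambda^7$.

Let $\cE$ be the set where the frame is good, $|N_l|\le M/2$, an admissible tuple exists, and $|\ip{\tilde g}{y^*}|\le\lambda^7$. Consider the motion $N_l\mapsto N_l+\tau\tilde ga^\top$. Since $\tilde g\perp v$, it corresponds to a translation of $Z_l$ with $s$ fixed. It preserves $\xi^*$, $a$ and the base measure. For $|\Xi|\le K$ with $\Xi^\top g\in\cK$,
\[
|\ip\Xi{\tilde ga^\top}|\le1+2K\eta^3\le2 .
\]
So the proof of Lemma \ref{Lflow} applies to the single factor of machine $l$, and Lemma \ref{Lpoly} holds along this motion with $\rho=1$. The quantity $\ip{\tilde g}{y^*}$ changes at a constant rate of at least $\lambda^{100}/p$. So a given point is reached from $\cE$ only for $\tau$ in an interval of length $2p\lambda^{-93}$. As in the previous case, $\cE$ has mass at most $2p\lambda^{-68}$. Summing over the $kr$ choices,
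\[
\Pr\{\Omega,\ (\mathrm D_j),\ \text{not }(\mathrm D_{j+1})\}\le\lambda^{-60}.
\]
Adding these bounds over $j<r$ proves (\ref{induct}).

\subsubsection*{Step 7. From the null to the alternative}

Use Step 5 with $j=r$, $\dot\vartheta=1$ and $L=\lambda^3/\varepsilon_r$. Then $\rho=\varepsilon_r^3\lambda^{-36}$ and $\vartheta_1/\rho=\sqrt2\lambda^{-34}$.

Suppose that $\Omega$ and (D$_r$) hold, and let $a_l\in A_l$ with $\max_l|a_l|=1$. Then $La_l\in\cK_l\subset pQ^r_{l,0.4}$, so $2a_l/\varepsilon_r\in Q^r_{l,0.4}$. By (D$_r$), $|\sum_lN_la_l|>\varepsilon_r/2$, and hence $|\sum_lZ_la_l|\ge\varepsilon_r/4$. It follows that
\[
\sum_lZ_la_l\mapsto-\sum_l\one^\top a_l\qquad(a_l\in A_l)
\]
is a well defined linear functional of norm at most $4k\sqrt m/\varepsilon_r\le L$. Let $\dot s$ be the shortest vector that represents it, whenever it exists. Then $y_l\perp A_l$ for all $l$, and $\dot s$ has the required dependence on $\omega$.

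Let $\cE$ be the set where this $\dot s$ exists and the conditions of Step 5 hold. By (\ref{induct}), $\int_\cE\cL_0\ge1-\lambda^{-24}$. Let $\mathcal A$ be the set of $\omega$ whose transcript leads to acceptance. It is preserved by $T_\tau$. Integrate the second inequality of Lemma \ref{Lpoly}, at $\tau=\vartheta_1$, over $\cE\cap\mathcal A$. A change of variables and (\ref{mass}) give
\[
\int_{\cE\cap\mathcal A}\cL_0\le\int_{\mathcal A}\cL^+_{\vartheta_1}+2\lambda^{25}\big(\sqrt2\lambda^{-34}+R^{-1/2}\big)
\le\Pr\nolimits_{\vartheta=\vartheta_1}(\text{accept})+\lambda^{-8}.
\]
This proves (\ref{goal}), and with it Theorem \ref{Th2}. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2020)]{ACT}
Acharya, J., Canonne, C.~L., Tyagi, H., 2020. Distributed signal detection under communication constraints. In: Conference on Learning Theory.

\bibitem[Anderson(2003)]{And}
Anderson, T.~W., 2003. An Introduction to Multivariate Statistical Analysis, 3rd Edition. Wiley.

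\bibitem[Borwein and Erd\'elyi(1995)]{BE}
Borwein, P., Erd\'elyi, T., 1995. Polynomials and Polynomial Inequalities. Springer.

\bibitem[Cai and Wei(2022)]{CW}
Cai, T.~T., Wei, H., 2022. Distributed adaptive Gaussian mean estimation with unknown variance: interactive protocol helps adaptation. The Annals of Statistics 50.

\bibitem[Canonne and Nimitt(2026)]{CN}
Canonne, C.~L., Nimitt, 2026. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426.

\bibitem[Dagan et~al.(2019)]{DKS}
Dagan, Y., Kur, G., Shamir, O., 2019. Space lower bounds for linear prediction in the streaming model. In: Conference on Learning Theory. arXiv:1902.03498.

\bibitem[Du and Zhao(2021)]{DZ}
Du, B., Zhao, J., 2021. Hypothesis testing of one sample mean vector in distributed frameworks. arXiv:2110.02588.

\bibitem[Falconer(1982)]{Fal}
Falconer, K.~J., 1982. Hausdorff dimension and the exceptional set of projections. Mathematika 29, 109--115.

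\bibitem[Flanders(1962)]{Fla}
Flanders, H., 1962. On spaces of linear transformations with bounded rank. Journal of the London Mathematical Society 37, 10--16.

\bibitem[Ghadiri et~al.(2024)]{Gh}
Ghadiri, M., Lee, Y.~T., Padmanabhan, S., Swartworth, W., Woodruff, D.~P., Ye, G., 2024. Improving the bit complexity of communication for distributed convex optimization. In: Symposium on Theory of Computing. arXiv:2403.19146.

\bibitem[G\"o\"os et~al.(2016)]{GLMWZ}
G\"o\"os, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. SIAM Journal on Computing 45, 1835--1869.

\bibitem[John(1948)]{John}
John, F., 1948. Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R.~Courant. Interscience, 187--204.

\bibitem[Nisan(1993)]{Nis}
Nisan, N., 1993. The communication complexity of threshold gates. In: Combinatorics, Paul Erd\H{o}s is Eighty, Vol.~1, 301--315.

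\bibitem[Raz(2016)]{Raz}
Raz, R., 2016. Fast learning requires good memory: a time-space lower bound for parity learning. In: Symposium on Foundations of Computer Science.

\bibitem[Sharan et~al.(2019)]{SSV}
Sharan, V., Sidford, A., Valiant, G., 2019. Memory-sample tradeoffs for linear regression with small error. In: Symposium on Theory of Computing.

\bibitem[Sherstov and Storozhenko(2024)]{SS}
Sherstov, A.~A., Storozhenko, A.~A., 2024. The communication complexity of approximating matrix rank. arXiv:2410.20094.

\bibitem[Sun and Wang(2012)]{SW}
Sun, X., Wang, C., 2012. Randomized communication complexity for linear algebra problems over finite fields. In: Symposium on Theoretical Aspects of Computer Science.

\bibitem[Szab\'o et~al.(2023)]{SVZ}
Szab\'o, B., Vuursteen, L., van Zanten, H., 2023. Optimal high-dimensional and nonparametric distributed testing under communication constraints. The Annals of Statistics 51. arXiv:2202.00968.

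\bibitem[Vempala et~al.(2020)]{VWW}
Vempala, S.~S., Wang, R., Woodruff, D.~P., 2020. The communication complexity of optimization. In: Symposium on Discrete Algorithms. arXiv:1906.05832.

\bibitem[Wendel(1962)]{Wen}
Wendel, J.~G., 1962. A problem in geometric probability. Mathematica Scandinavica 11, 109--111.

\end{thebibliography}

\end{document}
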